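\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm,times,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{On the distinguishability of random effects distributions in linear mixed models with arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible random effects distributions can be compared only if the design allows the data to tell them apart. We bound the Hellinger distance between two linear mixed models, above and below, in terms of their cumulants and the entrywise powers of one projection matrix. The constants do not depend on the design. This yields an equivalence--singularity dichotomy for non-normal mixed models, and a necessary and sufficient condition on the design for the consistency of Bayes factors for normality under improper priors.
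\\
\\
\noindent{\it keywords:} Bayes factor; Cumulants; Equivalence of measures; Improper priors; Skew--normal; Two--piece normal.
\end{abstract}

\section{Introduction}

A linear mixed model (LMM) with $r$ random factors describes an $n\times1$ vector of observations by
\begin{equation}\label{LMM}
{\bf y}={\bf X}\bm\beta+{\bf Z}_1{\bf u}_1+\dots+{\bf Z}_r{\bf u}_r+\bm\varepsilon,
\end{equation}
where $\bm\beta$ holds the fixed effects, and the matrices ${\bf X}$ and ${\bf Z}=({\bf Z}_1:\dots:{\bf Z}_r)$, with $p$ and $q$ columns, are known. The entries of ${\bf u}_i$ have distribution $F_i$, those of $\bm\varepsilon$ have distribution $F_0$, and all of them are independent. We write $F=(F_0,\dots,F_r)$.

\cite{HC96} and \cite{S01} studied this model with normal distributions and improper priors. \cite{R14} gave conditions under which the posterior remains proper for two--piece normal, skew--normal and other random effects, and proposed assessing normality with a Bayes factor. He also gave a warning: when the effects of each factor follow a multivariate scale mixture of normals, the Bayes factor under power priors does not depend on the data at all. This raises a question that precedes any use of flexible distributions. Given a design and two candidates $F$ and $G$, can the data distinguish between them?

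Two cases are classical. If the data split into independent groups, the theorem of \cite{K48} reduces the question to the Hellinger distances within groups. If $F$ and $G$ are both normal, it is answered by \cite{F58} and \cite{H58}. Neither result covers non-normal effects in crossed, multiple-membership or dense designs. For such designs, goodness-of-fit tests are available under regularity conditions \citep{J01}. For one factor with normal errors, \cite{FGSW23} give design conditions that suffice for consistent estimation of $F_1$, and \cite{FSWW26} give a moment estimator and a matching lower bound on the sample size. These results concern estimation over a class of distributions, rather than a given pair. In probability theory, sharp or dimension-free distances to normality are known for sums of identically distributed terms \citep{BCG13,F18,M26}. For general linear images of independent variables, \citet[Theorem 3]{BG18} give an upper bound on the distance to normality, but not its exact order.

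In Section \ref{Finite}, we compare two LMMs, neither of which need be normal, uniformly over all designs. In Section \ref{Growing}, we give a dichotomy for growing samples. It shows that some designs reveal finitely many cumulants of the random effects distribution and nothing else. In Section \ref{BF}, we characterise the designs for which the Bayes factor proposed by \cite{R14} is consistent. We close by discussing the role of the assumptions.

\section{The distance between two mixed models}\label{Finite}

Regard the errors as factor $0$, with ${\bf Z}_0={\bf I}_n$. List all errors and random effects as $u_k$, let ${\bf z}_k$ be the corresponding column of $({\bf Z}_0:{\bf Z})$, and let $\cI_i$ be the set of indices of factor $i$. Under a flat prior on $\bm\beta$, inference on $F$ depends only on the error contrasts, that is, the linear functions ${\bf c}^\top{\bf y}$ with ${\bf c}^\top{\bf X}={\bf 0}$. We denote their joint distribution by $P_F$. With $\bm\Sigma={\bf I}_n+{\bf Z}{\bf Z}^\top$, define
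\[
R_{kl}={\bf z}_k^\top\left\{\bm\Sigma^{-1}-\bm\Sigma^{-1}{\bf X}({\bf X}^\top\bm\Sigma^{-1}{\bf X})^{-}{\bf X}^\top\bm\Sigma^{-1}\right\}{\bf z}_l,
\qquad
S_m(i,j)=\sum_{k\in\cI_i}\sum_{l\in\cI_j}R_{kl}^m .
\]
The matrix $R$ is an orthogonal projection, and we call $R_{kk}$ the leverage of $u_k$. Each $S_m$ is a positive semidefinite matrix of order $r+1$. The matrix $S_2/2$ is the usual restricted-likelihood information for the variance components at unit variances.

Let $\kappa_m$ denote the $m$th cumulant. Given $F$ and $G$, let $\bm\Delta_m$ have entries $\kappa_m(F_i)-\kappa_m(G_i)$, $i=0,\dots,r$. Call factor $i$ \emph{non-normal} unless $F_i$ and $G_i$ are both normal, and let $\cN$ be the union of the $\cI_i$ over the non-normal factors. Put
\[
Q_N=\sum_{m=1}^N\bm\Delta_m^\top S_m\bm\Delta_m,\qquad L_N=\sum_{k\in\cN}R_{kk}^N .
\]
We call a distribution \emph{regular} if it has a positive, locally absolutely continuous density whose score (the derivative of the log-density) has finite moments of all orders. The normal, two--piece normal, skew--normal, Student-$t$, Laplace and logistic distributions are regular, and so are finite normal mixtures. We write $d_H^2=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance.

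\begin{theorem}\label{Main}
Let $N\ge2$ be an integer, and let all the $F_i$ and $G_i$ be regular, with a finite absolute moment of some order greater than $2N$. There are constants $c,C>0$, depending only on $N$, $F$ and $G$, such that for every $n$, ${\bf X}$ and ${\bf Z}$,
\[
c\min\{1,Q_N\}\ \le\ d_H^2(P_F,P_G)\ \le\ C\,(Q_N+L_N).
\]
Along any sequence of designs with $Q_N\to\infty$, there are tests of $P_F$ against $P_G$ whose error probabilities both tend to zero.
\end{theorem}
\noindent\textbf{Proof.} See appendix.\medskip

The two models may both be far from normal, and their cumulants may differ substantially while $Q_N$ is small through cancellation in the design. Intermediate models can then be far from both, so the proof cannot simply deform $F$ into $G$. Instead, we show that the two densities nearly solve the same differential equation, and that this forces their scores to be close. In the main cases of interest the term $L_N$ is redundant.

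\begin{corollary}\label{Sharp}
In Theorem \ref{Main}, suppose that $N\ge4$ is even and that the entries of $\bm\Delta_N$ belonging to non-normal factors are non-zero and of one sign. Then, for every design,
\[
c\min\{1,Q_N\}\le d_H^2(P_F,P_G)\le C\min\{1,Q_N\}.
\]
\end{corollary}
\begin{proof}
All the $R_{kl}^N$ are non-negative, so $\bm\Delta_N^\top S_N\bm\Delta_N\ge cL_N$. Also $d_H^2\le2$.
\end{proof}

With $N=4$ and $G$ normal, this covers any combination of two--piece normal, skew--normal, Laplace and logistic factors or errors, since these distributions have $\kappa_4>0$ unless they are normal. It also covers the Student-$t$ with more than $8$ degrees of freedom. For one factor and normal errors, it covers every pair of regular distributions with all moments finite that differ in an even cumulant of order at least $4$. In particular, it covers \emph{every} such non-normal $F_1$ against the normal. Indeed, if all those cumulants of $F_1$ vanished, the difference of two independent copies would be normal, and so would $F_1$ by Cram\'er's theorem.

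As an example, take one factor, no fixed effects and ${\bf Z}{\bf Z}^\top={\bf I}_n$, so that $R_{kl}={\bf z}_k^\top{\bf z}_l/2$ on $\cI_1$. Compare Laplace and normal effects with the same mean and variance, and the same normal errors. Then $Q_4$ is proportional to $S_4(1,1)$. If each observation has its own $q/n$ equally weighted effects, then $S_4(1,1)=n^3/(16q^2)$, and the threshold for detection is $n\asymp q^{2/3}$. Suppose instead that the design is dense, as in marker-based genetic models, with $|{\bf z}_k|^2\asymp n/q$ and $|{\bf z}_k^\top{\bf z}_l|=O(\sqrt{n\log q}/q)$ for $k\ne l$. The diagonal terms of $S_4(1,1)$ then sum to order $n^4/q^3$ and the others to $O(n^2q^{-2}\log q)$, so the threshold is $n\asymp q^{3/4}$. Thus the spectrum and the leverages do not determine the answer. For the dense design, the bound of \cite{BG18} is of order $n^2/q$, up to a logarithm.

\section{Equivalence and singularity in growing samples}\label{Growing}

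Suppose now that observations are added in stages, with $r$ fixed. New observations may bring new fixed and random effects, but the equations of the earlier ones do not change. Let $P_F^\infty$ be the distribution of all the error contrasts of the infinite sample.

\begin{theorem}\label{Dich}
Let $F$, $G$ and $N$ be as in Theorem \ref{Main}. Then $Q_N$ and $L_N$ are non-decreasing as the sample grows, and the following hold.
\begin{enumerate}
\item If $Q_N\to\infty$, then $P_F^\infty$ and $P_G^\infty$ are mutually singular.
\item If $Q_N$ and $L_N$ are bounded, then $P_F^\infty$ and $P_G^\infty$ are equivalent (mutually absolutely continuous).
\end{enumerate}
In particular, if $L_N$ is bounded or the sign condition of Corollary \ref{Sharp} holds, the two measures are equivalent when $Q_N$ is bounded and singular otherwise.
\end{theorem}
\noindent\textbf{Proof.} See appendix.\medskip

If all the distributions are normal, then $L_2=0$ and we recover the Feldman--H\'ajek criterion for (\ref{LMM}). For one factor, the theorem describes what can be learned from a given design.

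\begin{corollary}\label{Order}
Let $r=1$, fix a normal error distribution, and put $s_m=\lim S_m(1,1)\in[0,\infty]$. Consider regular random effects distributions with all moments finite.
\begin{enumerate}
\item Suppose that $s_N<\infty$ for some even $N$. Two distributions give equivalent measures if they share $\kappa_m$ for every $m<N$ with $s_m=\infty$, and singular measures otherwise.
\item Suppose that $s_N=\infty$ for every even $N$. Two distributions that differ in any even cumulant give singular measures.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{Dich}, noting that $L_N\le s_N$ for even $N$.
\end{proof}

In the first case, a quantity that is not a function of those finitely many cumulants cannot be estimated consistently from the contrasts by any method. For a simple illustration, let
\begin{equation}\label{Pool}
y_{jl}=b_j^{-1/2}\sum_{k=1}^{b_j}u_{jk}+\varepsilon_{jl},\qquad l=1,2,\quad j=1,2,\dots,\qquad b_j=\lceil j^\alpha\rceil,\quad\alpha>0.
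\end{equation}
Here $s_m=(2/3)^m\sum_jb_j^{2-m}$, which is infinite exactly when $m\le2+1/\alpha$. For $\alpha=1$, the data reveal the mean, variance and skewness. They never separate a skew--normal from a two--piece normal distribution with the same three moments.

\section{Bayes factors under improper priors}\label{BF}

Consider a growing sample with ${\bf X}$ of full column rank and $N(0,\sigma_0^2)$ errors. In the \emph{normal model}, the effects of factor $i$ are $N(0,\sigma_i^2)$. In the \emph{flexible model}, they are $\sigma_i$ times variables with distribution $F_{\gamma_i}$, where the shape parameters $\gamma_i$ have independent proper priors. In both models $\bm\beta$ has a flat prior, and $(\sigma_0,\dots,\sigma_r)$ has a positive, possibly improper, prior density that does not involve the $\gamma_i$. This includes the power, inverse gamma and half-Cauchy structures in \cite{R14}. Let $B_n$ be the Bayes factor in favour of the flexible model.

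\begin{theorem}\label{Bayes}
Suppose that:
\begin{enumerate}
\item[(a)] at some stage, both posteriors are proper for almost every sample;
\item[(b)] for prior-almost every $\gamma$, $F_\gamma$ is regular and has a finite absolute moment of order greater than $8$;
\item[(c)] there is a set $\cM$ with $4\in\cM\subseteq\{1,3,4\}$ such that, for prior-almost every $\gamma$ and for $m\in\{1,3,4\}$, $\kappa_m(F_\gamma)\ne0$ if and only if $m\in\cM$.
\end{enumerate}
Put $T_n=\sum_{i=1}^r\sum_{m\in\cM}S_m(i,i)$. There are two cases, and in each the convergence is almost sure for prior-almost every parameter value.
\begin{enumerate}
\item If $T_n\to\infty$, then $B_n\to\infty$ under the flexible model and $B_n\to0$ under the normal model.
\item If $T_n$ is bounded, then under either model $B_n$ converges to a finite, strictly positive limit.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See appendix.\medskip

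For the two--piece normal with mode $0$, right scale $a$ and left scale $b$, put $e=a-b$. Direct calculation gives
\[
\kappa_1=\sqrt{\tfrac2\pi}\,e,\qquad
\kappa_3=\sqrt{\tfrac2\pi}\,e\left\{ab+\left(\tfrac4\pi-1\right)e^2\right\},\qquad
\kappa_4=e^2\left\{\left(3-\tfrac8\pi\right)ab+\tfrac{8(\pi-3)}{\pi^2}e^2\right\}.
\]
Hence $\cM=\{1,3,4\}$ if the prior puts no mass on symmetry. The same holds for the skew--normal distribution \citep{A85}. The term $S_1(i,i)$ reflects the non-zero mean of these distributions, and vanishes when ${\bf Z}_i{\bf 1}$ lies in the column space of ${\bf X}$. For Laplace, logistic and Student-$t$ effects, the last with more than $8$ degrees of freedom, $\cM=\{4\}$.

No balance, nesting or rank condition on ${\bf Z}$ is imposed beyond (a). In the one-way layout with an intercept and at least four groups, every group effect has leverage at least $1/4$. The Bayes factor is then consistent exactly when the number of groups diverges. In design (\ref{Pool}) with $\alpha>1/2$ and $\cM=\{4\}$, it is not consistent, although there are infinitely many groups and both variance components can be estimated consistently. This is the counterpart, for independent effects, of the warning in \cite{R14}.

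\section{Discussion}

The matrices $S_m$ play the same role for the shape of the random effects distribution as the information matrix plays for the variance components. They can be computed before any data are collected. Two limitations should be kept in mind. Our constants are not explicit, and Student-$t$ effects with at most $8$ degrees of freedom fall outside Corollary \ref{Sharp} and Theorem \ref{Bayes}.

\subsubsection*{Can the leverage term be removed?}

Theorem \ref{Dich} does not decide the case in which every $Q_N$ is bounded and every $L_N$ diverges. Equivalence occurs there, trivially when $F=G$. The next example shows that singularity occurs too, so the boundedness of the $Q_N$ alone cannot be a criterion.

\begin{remark}
There is a model with one factor and normal errors in which every $Q_N$ is bounded, yet $P_F^\infty$ and $P_G^\infty$ are singular.
\end{remark}
\begin{proof}
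Let $F_1$ be the convolution of a centred exponential and a normal distribution, and let $G_1$ be its reflection. Both are regular, their even cumulants agree, and their odd cumulants of order at least $3$ all differ. Use no fixed effects. For odd $b\ge3$, an observation of type $b$ has its own effects, of which $\binom bj$ have coefficient $(-1)^j(j+1)$, $j=0,\dots,b$. For odd $m$, the $m$th powers of these coefficients sum to $\sum_j(-1)^j\binom bj(j+1)^m$. This is zero for $m<b$ and non-zero for $m=b$. The observation therefore has different distributions under $F$ and $G$. Include finitely many observations of each type, but enough for a test based on type $b$ to have errors below $1/b$. The measures are then singular, while only the types $b\le N$ contribute to $Q_N$.
\end{proof}

\subsubsection*{Random effects distributions with atoms}

Regularity enters Theorem \ref{Main} only to smooth the distribution of the data. The errors can do this instead, which allows discrete and spike-and-slab effects.

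\begin{remark}
Suppose that the errors are normal in both models and that ${\bf Z}$ has operator norm at most $\zeta$. Then Theorem \ref{Main} and Corollary \ref{Sharp} hold for non-degenerate random effects distributions that need not be regular, with constants that also depend on $\zeta$.
\end{remark}
\begin{proof}
In Lemma \ref{Smooth} below, split each error into $2N+1$ independent, identically distributed normal parts, and let group $b$ consist of the $b$th parts. Then $M_b\succeq I/\{(2N+1)(1+\zeta^2)\}$. The rest of the proof is unchanged.
\end{proof}

\section*{Appendix}

Let the $d$ columns of ${\bf W}$ be a basis of the orthogonal complement of the column space of ${\bf X}$, with ${\bf W}^\top\bm\Sigma{\bf W}=I$. With $v_k={\bf W}^\top{\bf z}_k$, the contrasts are represented by
\begin{equation}\label{Frame}
w={\bf W}^\top{\bf y}=\sum_ku_kv_k,\qquad\sum_kv_kv_k^\top=I,\qquad R_{kl}=v_k^\top v_l .
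\end{equation}
Write $\kappa^F_{m,k}$ for the $m$th cumulant of $u_k$ under $F$, and put
\[
K_m^F=\sum_k\kappa^F_{m,k}v_k^{\otimes m},\qquad\Theta_m=K_m^F-K_m^G .
\]
Tensors carry the Hilbert--Schmidt inner product, so $\|\Theta_m\|^2=\bm\Delta_m^\top S_m\bm\Delta_m$. The constants $c,C$ may change from line to line, but never depend on the design.

\subsection*{Proof of Theorem \ref{Main}: lower bound and tests}

For $0\le m\le N$, let the symmetric tensor $A_m^F$ be the $m$th derivative at $t=0$ of
\[
\exp\Big\{t^\top w-\sum_{j=1}^N\langle K_j^F,t^{\otimes j}\rangle/j!\Big\}.
\]
These are the Appell polynomials of $w$ \citep{AT87}. Part (ii) below uses a triangular system of moment equations, an idea used for one factor by \cite{FSWW26}.

\begin{lemma}\label{Appell}
Let $F$ have finite moments of order $2N$, and let $1\le m\le N$.
\begin{enumerate}
\item[(i)] For every tensor $T$, $\E_F\langle T,A_m^F\rangle=0$ and $\E_F\langle T,A_m^F\rangle^2\le C\|T\|^2$.
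\item[(ii)] There is a statistic $\hat K_m$, not depending on $F$, such that $\|\hat K_m-K_m^F\|$ is bounded in $P_F$-probability, uniformly over designs.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The generating function factorises over $k$. Hence
\[
\langle T,A_m^F\rangle=\sum_{k_1,\dots,k_m}\langle T,v_{k_1}\otimes\dots\otimes v_{k_m}\rangle\prod_kP_{k,n_k}(u_k),
\]
where $n_k$ counts the occurrences of $k$ in the tuple and $P_{k,j}$ is the $j$th Appell polynomial of $u_k$. We have $P_{k,0}=1$ and $\E P_{k,j}(u_k)=0$ for $1\le j\le N$. Each product is therefore centred, with bounded variance. Two products are uncorrelated unless their tuples have the same set of entries, and at most $m^m$ tuples share such a set. By (\ref{Frame}), the squared coefficients sum to $\|T\|^2$.

(ii) Let $\mathcal T_m$ be the span of the $r+1$ tensors $\sum_{k\in\cI_i}v_k^{\otimes m}$, which contains $K_m^F$. Recursively, let $\hat K_m$ be the orthogonal projection onto $\mathcal T_m$ of the $m$th derivative at $0$ of $\exp\{t^\top w-\sum_{j<m}\langle\hat K_j,t^{\otimes j}\rangle/j!\}$. Put $E_j=K_j^F-\hat K_j\in\mathcal T_j$. That derivative equals $K_m^F$ plus a fixed linear combination of the symmetrised products
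\[
A_a^F\otimes E_{j_1}\otimes\dots\otimes E_{j_l},\qquad a+j_1+\dots+j_l=m,\quad j_1,\dots,j_l<m.
\]
Expand the $E_j$ and the projection in orthonormal bases of the spaces $\mathcal T_j$, which have dimension at most $r+1$. Each coordinate of $E_m$ is then a sum of a bounded number of terms. Each term is a constant times a product of coordinates of earlier $E_j$, times a variable $\langle T,A_a^F\rangle$ with $T$ non-random and $\|T\|\le1$. The claim follows from (i) by induction.
\end{proof}

If $Q_N\to\infty$, choose $m$ with the largest $\|\Theta_m\|$, and select whichever of $K_m^F$ and $K_m^G$ is closer to $\hat K_m$. By Lemma \ref{Appell}(ii), both error probabilities tend to zero.

For the lower bound, assume $Q_N>0$ and consider $Y=\langle T,A_m^G\rangle$ with $T=\Theta_m/\|\Theta_m\|$, for an $m$ chosen below. Under $G$ it is centred, with bounded variance. The generating function of $A^G$ is that of $A^F$ times $\exp\{\sum_j\langle\Theta_j,t^{\otimes j}\rangle/j!\}$. So $Y-\|\Theta_m\|$ is a fixed linear combination of terms
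\[
\langle T,A_a^F\otimes\Theta_{j_1}\otimes\dots\otimes\Theta_{j_l}\rangle,\qquad a+j_1+\dots+j_l=m,
\]
with $l\ge2$ when $a=0$. The terms with $a\ge1$ are centred under $F$. Let $b=\max_{j\le N}\|\Theta_j\|$.

If $b\le b_0$, for a small constant $b_0$, choose $m$ with $\|\Theta_m\|=b$. Then $\E_FY\ge b/2$ and $\operatorname{Var}_FY\le C$.

If $b>b_0$, choose $m$ to maximise $(\Lambda\|\Theta_m\|)^{1/m}$, for a large constant $\Lambda$, and call the maximum $\tau$. Then $\tau\ge c$ and $\|\Theta_j\|\le\tau^j/\Lambda$ for all $j\le N$. Each term with $a=0$ is at most $\tau^m/\Lambda^2$ in absolute value. Hence $\E_FY\ge\tau^m/(2\Lambda)$, while $\operatorname{Var}_FY\le C(1+\tau)^{2m-2}$.

In both cases, the Cauchy--Schwarz bound $(\E_FY-\E_GY)^2\le2d_H^2(\E_FY^2+\E_GY^2)$ gives $d_H^2\ge c\min\{1,Q_N\}$.

\subsection*{Proof of Theorem \ref{Main}: upper bound}

Let $\delta\in(0,1)$ be a small constant, fixed in Lemma \ref{Fisher}. If $L_N>\delta^N$, the bound follows from $d_H^2\le2$. We may thus assume that
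\begin{equation}\label{Small}
|v_k|^2\le\delta\qquad\text{for all }k\in\cN .
\end{equation}
We use the Ornstein--Uhlenbeck interpolation, as is standard for entropic central limit theorems \citep{B86,BG18,F18}. For $s>0$, let $w_s=e^{-s}w+\sqrt{1-e^{-2s}}\,w^*$, where $w^*$ is an independent standard normal vector. This again has the form (\ref{Frame}), with vectors $e^{-s}v_k$ and $d$ further vectors whose coefficients are standard normal in both models. It satisfies (\ref{Small}), and its values of $Q_N$ and $L_N$ are at most $e^{-2s}$ times the original ones.

In Lemmas \ref{Smooth}--\ref{Fisher} we fix $s>0$, and use the notation $w$, $v_k$, $\Theta_m$, $Q_N$, $L_N$ for this enlarged system. No constant depends on $s$, or on $\delta$ once it is small enough. The densities $f$ and $g$ of $w$ under $F$ and $G$ are smooth and positive. Put
\[
\ell=\log(f/g),\qquad\omega=\frac{fg}{f+g}\le\min\{f,g\},\qquad\partial_k=v_k^\top\nabla .
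\]
Lemmas \ref{Smooth} and \ref{Remainder} are stated for $F$, and hold equally for $G$.

We need the following result of \citet[Corollary 1.5]{MSS15}. If $\sum_kv_kv_k^\top=I$ and $|v_k|^2\le\delta$ for all $k$, then for every positive integer $L$ the indices can be partitioned into $L$ groups, in each of which $\sum v_kv_k^\top$ has operator norm at most $(L^{-1/2}+\delta^{1/2})^2$. It lets us place each derivative on a separate convolution factor, a device familiar in one dimension \citep{BCG14}.

\begin{lemma}\label{Smooth}
For $0\le j\le2N$, $1\le a<\infty$, every vector $\theta$ and every tensor $T$ of order $j$,
\begin{equation}\label{Scores}
\|(\theta^\top\nabla)^jf/f\|_{L^a(f)}\le C_a|\theta|^j,\qquad\|\langle T,\nabla^jf\rangle/f\|_{L^2(f)}\le C\|T\| .
\end{equation}
If $k\in\cN$ and $\varphi\in C_c^\infty$ with $|\varphi|\le1$, then $\Phi(x)=\E_F\,\varphi(w-u_kv_k+xv_k)$ satisfies $|\Phi^{(j)}(x)|\le C|v_k|^j$ for all $x$.
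\end{lemma}
\begin{proof}
For $k\notin\cN$, the term $u_kv_k$ is normal. We may replace it by $\nu$ independent normal terms with vectors $v_k/\sqrt\nu$ and coefficients of the same variance as $u_k$. For large $\nu$, all vectors then have squared length at most $\delta$. Partition them into $L=2N+1$ groups as above, and let $M_b=\sum_{k\in b}v_kv_k^\top$ for each group $b$. For small $\delta$,
\[
M_b\succeq\{1-(L-1)(L^{-1/2}+\delta^{1/2})^2\}I\succeq I/(2L).
\]
Let $\rho_k$ be the score of $u_k$, and put $\xi_b=-M_b^{-1}\sum_{k\in b}\rho_k(u_k)v_k$. These vectors are independent. Since the $\rho_k(u_k)$ are centred, the Marcinkiewicz--Zygmund inequality gives
\[
\|\theta^\top\xi_b\|_{L^a}\le C_a(\theta^\top M_b^{-1}\theta)^{1/2}\le C_a|\theta| .
\]
Integration by parts in the variables of group $b$ gives $\E\nabla\varphi(w)=\E\{\xi_b\varphi(w)\}$, conditionally on all other variables. Using $j$ different groups in turn, we obtain
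\[
(-1)^j\nabla^jf(w)/f(w)=\E(\xi_1\otimes\dots\otimes\xi_j\mid w).
\]
Jensen's inequality and independence give the first bound in (\ref{Scores}). They also give the second, because the second-moment operator of $\xi_1\otimes\dots\otimes\xi_j$ is a tensor product of matrices of bounded operator norm. Finally, there are $2N$ groups that do not contain $k$. Using $j$ of them, $\Phi^{(j)}(x)=\E\{\varphi(w-u_kv_k+xv_k)\prod_bv_k^\top\xi_b\}$, which gives the last bound.
\end{proof}

Following the cumulant expansion of \cite{Bb86}, define the function $r_k^F$ by
\begin{equation}\label{Expand}
\E_F(u_k\mid w=x)=\sum_{j=0}^{2N-1}\frac{(-1)^j\kappa^F_{j+1,k}}{j!}\,\frac{\partial_k^jf(x)}{f(x)}+r_k^F(x).
\end{equation}
For $k\notin\cN$, Gaussian integration by parts shows that $r_k^F=0$.

\begin{lemma}\label{Remainder}
For $k\in\cN$, $\int|\partial_k\ell|\,|r_k^F|\,\omega\le C|v_k|^{2N}$.
\end{lemma}
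\begin{proof}
Write $\epsilon=|v_k|$, which we may assume positive. Choose $\eta\in(0,1]$ such that the moments of order $2N+\eta$ are finite. With $\varphi$ and $\Phi$ as in Lemma \ref{Smooth},
\[
\int r_k^F\varphi f=\E\{u_k\Phi(u_k)\}-\sum_{j=0}^{2N-1}\frac{\kappa^F_{j+1,k}}{j!}\E\Phi^{(j)}(u_k).
\]
The right side vanishes when $\Phi$ is replaced by a polynomial of degree at most $2N-1$, by the recursion $\mu_{m+1}=\sum_j\binom mj\kappa_{j+1}\mu_{m-j}$ between moments and cumulants. So we may replace $\Phi$ by $\Psi$, the remainder after its Taylor polynomial of degree $2N-1$ at $0$. By Lemma \ref{Smooth},
\[
|\Psi^{(2N-1)}(x)|\le C\epsilon^{2N-1}\min\{1,\epsilon|x|\}\le C\epsilon^{2N-1+\eta}|x|^\eta .
\]
Integrating, $|\Psi^{(j)}(x)|\le C\epsilon^{2N-1+\eta}|x|^{2N-1-j+\eta}$ for $0\le j\le2N-1$. Taking the supremum over $\varphi$ gives $\|r_k^F\|_{L^1(f)}\le C\epsilon^{2N-1+\eta}$.

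By (\ref{Scores}), we also have $\|r_k^F\|_{L^2(f)}\le C$ and $\int|\partial_k\ell|^a\omega\le C_a\epsilon^a$. The set $\{|\partial_k\ell|\le\epsilon^{1-\eta}\}$ contributes at most $C\epsilon^{2N}$ to the integral in the lemma. By the Cauchy--Schwarz and Markov inequalities, its complement contributes at most $C_a\epsilon^{1+\eta(a-2)/2}$ for any $a\ge2$. Now take $a$ large.
\end{proof}

The next lemma is the main step. It controls differences of higher derivatives by the difference of first derivatives, through a weighted interpolation of Landau--Kolmogorov type.

\begin{lemma}\label{Interp}
For $k\in\cN$ and $2\le j\le2N-1$,
\[
\int|\partial_k\ell|\,\left|\frac{\partial_k^jf}{f}-\frac{\partial_k^jg}{g}\right|\omega\le C|v_k|^{1/2}\int(\partial_k\ell)^2\omega+C|v_k|^{2N}.
\]
\end{lemma}
\begin{proof}
Assume $v_k\neq0$. Let $h=|v_k|^{1/2}\le1$ and $D=\partial_k/h$, the derivative along a vector of length $h$. For $1\le i\le2N$, $D^i\log f$ is a linear combination of products $\prod_t(D^{i_t}f/f)$ with $\sum_ti_t=i$. By (\ref{Scores}) and H\"older's inequality, its $L^a(\omega)$ norm is at most $C_ah^i$, and the same holds for $g$. Consequently $V=\sum_{i=1}^{2N}(|D^i\log f|+|D^i\log g|)$ satisfies
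\begin{equation}\label{Bad}
\int_{V>1}V^a\omega\le\int V^{\max\{a,4N\}}\omega\le C_ah^{4N}\qquad\text{for every }a.
\end{equation}
Put $y_i=\int(D^i\ell)^2\omega$, so that $y_{2N}\le Ch^{4N}$. We have $|D\omega|\le V\omega$, since $D\log\omega=(gD\log f+fD\log g)/(f+g)$. For $2\le i<2N$, the function $\omega\,D^{i-1}\ell\,D^i\ell$ and its $D$-derivative are integrable, so the latter integrates to zero. Splitting according to whether $V\le1$, and using (\ref{Bad}), we get
\[
y_i=-\int D^{i-1}\ell\,(\omega D^{i+1}\ell+D^i\ell\,D\omega)\le\sqrt{y_{i-1}y_{i+1}}+\sqrt{y_{i-1}y_i}+Ch^{4N}.
\]
Let $z_i=y_i+h^{4N}$ and $z_*=\max_{1\le i\le2N}z_i$. Then $z_i/z_*\le C\sqrt{z_{i-1}/z_*}$ for $2\le i\le2N$; the case $i=2N$ holds because $z_{2N}\le Ch^{4N}$. Descending from an index at which the maximum is attained gives $z_1\ge cz_*$.

Now $D^jf/f$ is a fixed polynomial of degree $j$ in $D\log f,\dots,D^j\log f$. Hence $|D^jf/f-D^jg/g|$ is at most $C\sum_{i=1}^j|D^i\ell|$ where $V\le1$, and at most $CV^j$ elsewhere. Therefore
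\[
\int|D\ell|\,|D^jf/f-D^jg/g|\,\omega\le Cz_*\le C(y_1+h^{4N}).
\]
Multiply by $h^{j+1}$, and use $h^2y_1=\int(\partial_k\ell)^2\omega$ and $h^{j-1}\le h$.
\end{proof}

\begin{lemma}\label{Fisher}
If $\delta$ is small enough, then $J:=\int|\nabla\ell|^2\omega\le C(Q_N+L_N)$.
\end{lemma}
\begin{proof}
By (\ref{Frame}) and (\ref{Scores}), $J=\sum_k\int(\partial_k\ell)^2\omega$ is finite. Under both $F$ and $G$, we have $x=\sum_kv_k\E(u_k\mid w=x)$ for almost every $x$. Insert (\ref{Expand}), subtract the two identities, and take the inner product with $\nabla\ell$. This gives
\begin{align*}
\sum_k\kappa^F_{2,k}(\partial_k\ell)^2={}&\sum_{j=0}^{2N-1}\frac{(-1)^j}{j!}\Big\langle\Theta_{j+1},\nabla\ell\otimes\frac{\nabla^jg}{g}\Big\rangle+\sum_{k\in\cN}\partial_k\ell\,(r_k^F-r_k^G)\\
&+\sum_{k\in\cN}\sum_{j=2}^{2N-1}\frac{(-1)^j\kappa^F_{j+1,k}}{j!}\,\partial_k\ell\,\Big(\frac{\partial_k^jf}{f}-\frac{\partial_k^jg}{g}\Big).
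\end{align*}
Integrate against $\omega$. The left side is at least $cJ$. The first term on the right is at most $C\sqrt{JQ_{2N}}$, by the Cauchy--Schwarz inequality and (\ref{Scores}) applied to each slice of $\Theta_{j+1}$. The second is at most $CL_N$ by Lemma \ref{Remainder}. The third is at most $C\delta^{1/4}J+CL_N$ by Lemma \ref{Interp} and (\ref{Small}). Fixing $\delta$ with $C\delta^{1/4}\le c/2$, we conclude that $J\le C(Q_{2N}+L_N)$.

It remains to bound $\|\Theta_m\|^2$ for $N<m\le2N$. As $m\ge3$, only indices in $\cN$ contribute. Using $|R_{kl}|^{m-2}\le(R_{kk}^{m-2}+R_{ll}^{m-2})/2$ and $\sum_lR_{kl}^2=R_{kk}$, we obtain
\[
\|\Theta_m\|^2\le C\sum_{k,l\in\cN}|R_{kl}|^m\le C\sum_{k\in\cN}R_{kk}^{m-1}\le CL_N .
\]
Thus $Q_{2N}\le Q_N+CL_N$.
\end{proof}

We now restore the dependence on $s$. In terms of the original design, Lemma \ref{Fisher} reads $J_s\le Ce^{-2s}(Q_N+L_N)$. Both densities solve $\partial_sf_s=\mathcal Lf_s$, where $\mathcal Lf=\operatorname{div}(\nabla f+xf)$. Since $\omega$ is homogeneous of degree one in $(f,g)$, the chain rule gives
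\[
(\partial_s-\mathcal L)\omega_s=\frac{2f_s^2g_s^2}{(f_s+g_s)^3}|\nabla\ell_s|^2\le\tfrac12\,\omega_s|\nabla\ell_s|^2 .
\]
Integrate against a smooth cut-off $\chi(x/t)$ and let $t\to\infty$. The term containing $\mathcal L$ vanishes by dominated convergence, so $\int\omega_{s_2}-\int\omega_{s_1}\le\frac12\int_{s_1}^{s_2}J_s\,ds$ for $0<s_1<s_2$. In $L^1$, the densities $f_s$ and $g_s$ tend to the original densities $f_0$ and $g_0$ as $s\to0$. They both tend to the standard normal density as $s\to\infty$, so $\int\omega_s\to1/2$. Hence
\[
d_H^2(P_F,P_G)\le\int\frac{(f_0-g_0)^2}{f_0+g_0}=4\Big(\frac12-\int\omega_0\Big)\le2\int_0^\infty J_s\,ds\le C(Q_N+L_N).
\]

\subsection*{Proof of Theorem \ref{Dich}}

Identify a contrast $\sum_kh_ku_k$ with its coefficient vector $h\in\ell^2$. The contrasts available at sample size $n$ form increasing finite-dimensional subspaces $H_n$, and $R$ is the orthogonal projection $R_n$ onto $H_n$. Up to an isometry, $v_k=R_ne_k$, where $e_k$ is the $k$th unit vector. Thus the vectors $v_k$ and the tensors $\Theta_m$ at one stage are orthogonal projections of those at any later stage. This proves monotonicity, and the same argument applies to every quadratic form in $S_m$. Part 1 follows from the tests in Theorem \ref{Main}.

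For part 2, let $H$ be the closure of $\bigcup_nH_n$. For $m\le N$, the tensors $\Theta_m$ are bounded and consistent under projection. They are therefore the projections of a single tensor $\Theta_m^\infty\in H^{\otimes m}$. For a finite set $\cA$ of indices, let $R^\cA$ be the projection onto $\{h\in H:h_k=0\text{ for }k\in\cA\}$. As $\cA$ increases to the set of all indices, $R^\cA\to0$ strongly. Hence
\[
\epsilon(\cA):=\sum_{m\le N}\|(R^\cA)^{\otimes m}\Theta_m^\infty\|^2+\sum_{k\in\cN}|R^\cA e_k|^{2N}\longrightarrow0,
\]
where the second sum is handled by dominated convergence, since $L_N$ is bounded.

At any stage, the contrasts that do not involve $(u_k)_{k\in\cA}$ are those of the LMM in which the columns $({\bf z}_k)_{k\in\cA}$ are appended to ${\bf X}$. They form a subspace both of $H_n$ and of the range of $R^\cA$. That model therefore has $Q_N+L_N\le\epsilon(\cA)$. Let $\cG^\cA$ be the $\sigma$-field generated by these contrasts at all stages. Theorem \ref{Main}, which needs no rank condition, gives
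\begin{equation}\label{Tail}
|P_F^\infty(E')-P_G^\infty(E')|\le C\sqrt{\epsilon(\cA)}\qquad\text{for all }E'\in\cG^\cA .
\end{equation}

Choose finitely many contrasts whose coefficients on $\cA$ form a basis of $\{(h_k)_{k\in\cA}:h\in\bigcup_nH_n\}$, and collect them in a vector $w''$. Let $w'$ be a sequence of contrasts generating $\cG^\cA$. Every event $E$ determined by the contrasts has the form $\{(w',w'')\in\tilde E\}$. Given $(u_k)_{k\notin\cA}$, the sequence $w'$ is fixed. The conditional distribution of $w''$ is equivalent to Lebesgue measure under both $F$ and $G$, because the $u_k$ have positive densities.

Let $E'\in\cG^\cA$ be the event that the section of $\tilde E$ at $w'$ has positive Lebesgue measure. If $P_F^\infty(E)=0$, then $P_F^\infty(E')=0$. By (\ref{Tail}), $P_G^\infty(E)\le P_G^\infty(E')\le C\sqrt{\epsilon(\cA)}$. Letting $\cA$ increase gives $P_G^\infty(E)=0$. Exchanging $F$ and $G$ proves part 2. The last assertion follows because the sign condition gives $L_N\le CQ_N$.

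\subsection*{Proof of Theorem \ref{Bayes}}

Let $\cG_n$ be the $\sigma$-field of the contrasts at sample size $n$, and let $\cG_\infty$ be their limit. Let $\mu_0$ and $\mu_1$ be the measures on $\cG_\infty$ obtained by integrating $P_F^\infty$ over the priors of the normal and the flexible model. The integral over $\bm\beta$ of the density of ${\bf y}$ is the density of $w$ times a constant that depends only on the design. So $B_n=d\mu_1/d\mu_0$ on $\cG_n$.

By (a), both measures are $\sigma$-finite on some $\cG_{n_0}$. Apply the martingale convergence theorem on each set of a countable $\cG_{n_0}$-partition into sets of finite measure. It gives
\[
\frac{B_n}{1+B_n}\longrightarrow\frac{d\mu_1}{d(\mu_0+\mu_1)}\bigg|_{\cG_\infty}\qquad(\mu_0+\mu_1)\text{-almost everywhere}.
\]
It thus suffices to show that $\mu_0$ and $\mu_1$ are singular in case 1 and equivalent in case 2. These properties depend only on null sets, so we may replace the priors by equivalent probability measures.

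\emph{Case 1.} For some $i\ge1$ and $m\in\cM$, $S_m(i,i)\to\infty$. Fix all parameters except $\sigma_i$, with $\kappa_m(F_{\gamma_i})\ne0$. Two distinct values of $\sigma_i$ give tensors $K_m$ whose difference has norm a positive multiple of $S_m(i,i)^{1/2}$. So $\|K_m\|$ is bounded for at most one value of $\sigma_i$. By monotonicity and Fubini's theorem, $U_n=\sum_{m\in\cM}\|K_m\|\to\infty$ for almost every parameter of the flexible model. In the normal model, $U_n=0$.

Choose $t_n\to\infty$ so slowly that the prior probability of $\{U_n>2t_n\}$ in the flexible model tends to one. By Lemma \ref{Appell}(ii) and dominated convergence, the probability of $\{\sum_{m\in\cM}\|\hat K_m\|>t_n\}$ tends to one under $\mu_1$ and to zero under $\mu_0$. The two measures are therefore singular.

\emph{Case 2.} Fix shape parameters satisfying (b) and (c). Compare the flexible model with scales $(\sigma_0,\dots,\sigma_r)$ to the normal model with scales $\sigma_0'=\sigma_0$ and $\sigma_i'=\sigma_i\kappa_2(F_{\gamma_i})^{1/2}$. Then $\bm\Delta_2={\bf 0}$, the triangle inequality gives $Q_4\le CT_n$, and $L_4\le T_n$. By Theorem \ref{Dich}, the two distributions are equivalent. The map $\sigma\mapsto\sigma'$ is a linear bijection, so it preserves Lebesgue null sets in both directions. As the prior density of the scales is positive, Fubini's theorem shows that $\mu_0$ and $\mu_1$ have the same null sets.

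\end{document}
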